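\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{How Many Voters Does Matrix Rationalization Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The {\em rationality number} of a preference matrix is the least $k$ for which the matrix is consistent with voters whose preferences are partial orders of width at most $k$. Totschnig, Vasishta and Vetta showed that a single voter attains this width when the matrix is integral. We show that their theorem has almost no extension beyond integral matrices. For every fixed $k\ge2$, the number of voters needed to attain the rationality number of a half-integral matrix with $n$ candidates and rationality number $k$ is $2^{\Theta(n^2\log n)}$ in the worst case. The same is true for every fixed $k\ge1$ when the entries are multiples of $1/q$, for any fixed $q\ge3$. This includes the classical setting of total orders, with entries $0,\frac13,\frac23,1$. In the one remaining case, half-integral matrices and total orders, two voters suffice. The lower bounds depend on using the optimal width: for fixed $k$ and $q$, one more unit of width brings the number of voters down to $O(\log n)$. Our construction also shows that rationalizability by total orders is NP-complete for entries in $\{0,\frac13,\frac23,1\}$.
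\end{abstract}

\section{Introduction}

To rationalize choice data is to exhibit a population that could have produced it. Such an explanation has two costs. One is the amount of irrationality that it attributes to each individual, and the other is the number of individuals. This paper determines how large the second cost can be when the first is as small as possible.

\subsection{The Size of an Electorate}

Suppose that we know, for every two of $n$ candidates, the share of the vote that each would receive against the other. Totschnig, Vasishta and Vetta~\cite{TVV} proposed to explain such data by voters with partially ordered preferences, and to measure the irrationality of a voter by the width of the order. Their definition allows any number of voters, but their main upper bounds use very few. If all shares are $0$ or $1$, they prove that one voter achieves the optimal width. If shares of $\frac12$ also occur, they bound the optimal width by a chromatic number, using two voters. So does simple data always have a small optimal explanation?

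\medskip
\noindent{\sc The Electorate Size Problem:} If all shares are multiples of $1/q$, how many voters may be needed to explain them with the smallest possible width?
\medskip

The restriction on the shares is essential. Without it, a single share of $1/N$ forces $N$ totally ordered voters for a trivial reason. When $q$ is $2$ or $3$, no large number is visible in the data, and a lower bound must come from the way the pairwise contests fit together.

\subsection{The Model}

We follow~\cite{TVV}. A {\em preference matrix} $M=(p_{ij})$ on $n\ge2$ candidates is non-negative, has zero diagonal, and satisfies $p_{ij}+p_{ji}=1$ for $i\ne j$. Let $\M^{1/q}$ be the class of preference matrices whose entries are multiples of $1/q$. For $q=1,2,3$ we call these matrices {\em integral}, {\em half-integral} and {\em third-integral}. The {\em voting graph} $D_M$ has an arc $i\to j$ whenever $p_{ij}=1$. A half-integral matrix is determined by its voting graph.

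A voter $v$ holds a strict partial order $\succ_v$ on the candidates, and is {\em $k$-rational} if this order has no antichain of size $k+1$. An {\em electorate} $\mathcal V$ is a finite non-empty set of voters, several of whom may hold the same order. It is {\em consistent} with $M$ if
\begin{equation}\label{eq:consistent}
\frac{\#\{v\in\mathcal V: i\succ_v j\}}{|\mathcal V|}\ \le\ p_{ij}\qquad\text{for all } i\ne j. \tag{$\ast$}
\end{equation}
The constraints in~\cite{TVV} are two-sided, but their second inequality for $(i,j)$ is (\ref{eq:consistent}) for $(j,i)$. A $1$-rational voter holds a total order. If all voters are $1$-rational then (\ref{eq:consistent}) holds with equality, and $M$ is called {\em rationalizable}.

Let $\nu_k(M)$ be the least size of an electorate of $k$-rational voters that is consistent with $M$. The {\em rationality number} $\alpha(M)$ is the least $k$ for which such an electorate exists. We call
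$$\nu(M)=\nu_{\alpha(M)}(M)$$
the {\em electorate number} of $M$.

\subsection{Examples}

Two examples introduce the devices used in our constructions.

\medskip
\noindent{\tt Example I:} Take a sequence $u_1,T_1,u_2,\dots,T_{t-1},u_t$, where each $u_i$ is a candidate and each $T_i$ is a directed triangle. Add all arcs from earlier to later members of the sequence, except that pairs $u_i,u_j$ receive the entry $\frac12$. The triangles rule out total orders. To obtain width two, divide every triangle between two chains, assign each $u_i$ to a chain at random, and order both chains along the sequence. Hence $\alpha(M)=2$.

Now take any $N$ consistent $2$-rational voters, and partition the order of each into two chains. Both chains meet every triangle. So if $u_i$ and $u_j$ share a chain and $i<j$, transitivity gives $u_i\succ u_j$. This can happen for at most half of the voters. Recording the chains of $u_i$ as a vector in $\{\pm1\}^N$, we get $t$ vectors with pairwise non-positive inner products. There are at most $2N$ such vectors, so $\nu(M)\ge t/2$. Thus an entry $\frac12$ can constrain a correlation.

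\medskip
\noindent{\tt Example II:} Let two candidates draw their scores uniformly and independently from $\{1,3,5\}$ and $\{2,4,6\}$. The first wins with probability $\frac13$. Each also beats any fixed score with a probability that is a multiple of $\frac13$. Yet the outcomes of the experiment have probability $\frac19$. Thus third-integral data can describe pairwise independent random variables without displaying their joint probabilities.

\subsection{Our Results}

We adapt the notation of~\cite{TVV}. The symbol $\le_\forall$ says that an inequality holds for all matrices of the stated class. The symbol $\le_\exists$ says that, for every sufficiently large $n$, it holds for some matrix of the class with $n$ candidates. In the next two theorems, $c>0$ is an absolute constant.

Our first main result, proved in Section~\ref{sec:half}, concerns half-integral matrices.

\begin{theorem}\label{thm:half}
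Fix $k\ge2$. For the class of matrices $M\in\M^{1/2}$ with $\alpha(M)=k$,
$$n^{cn^2}\ \le_\exists\ \nu(M)\ \le_\forall\ 2\,n^{n^2}.$$
If $M\in\M^{1/2}$ and $\alpha(M)=1$, then $\nu(M)\le2$.
\end{theorem}

Our second, proved in Section~\ref{sec:third}, shows that the exception for total orders disappears at the next denominator.

\begin{theorem}\label{thm:third}
Fix $q\ge3$ and $k\ge1$. For the class of matrices $M\in\M^{1/q}$ with $\alpha(M)=k$,
$$n^{cn^2}\ \le_\exists\ \nu(M)\ \le_\forall\ q\,n^{n^2}.$$
\end{theorem}

With the one-voter theorem of~\cite{TVV}, this gives the worst-case electorate number for all fixed $q$ and $k$, up to the constant in the exponent.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccc}
 & $q=1$ & $q=2$ & $q\ge3$\\ \hline
$k=1$ & $1$ & $2$ & $2^{\Theta(n^2\log n)}$\\
$k\ge2$ & $1$ & $2^{\Theta(n^2\log n)}$ & $2^{\Theta(n^2\log n)}$
\end{tabular}
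\end{center}
For comparison, there are only $2^{O(n^2)}$ matrices in $\M^{1/q}$, and only $n!$ total orders. Even if voters may carry real weights, our matrices need $\Omega(n^2)$ different orders, which is again optimal (Corollary~\ref{cor:support}).

The upper bounds are routine, and the work lies in the lower bounds. These cannot be extended to any larger width.

\begin{theorem}\label{thm:slack}
If $M\in\M^{1/q}$ and $\alpha(M)=k$, then $\nu_{k+1}(M)\le\lceil4q^2k^2\ln n\rceil$.
\end{theorem}

Section~\ref{sec:prelim} contains the general upper bounds. In Section~\ref{sec:arrays} we construct a set of words of length $O(m)$, recognized by a circuit of size $O(m)$, on which pairwise independence is possible but requires a list of at least $m^{m^2/2}$ words. Sections~\ref{sec:half} and~\ref{sec:third} encode this set in matrices with $O(m)$ candidates. Finally, Section~\ref{sec:complexity} shows that testing rationalizability is polynomial for $q\le2$ and NP-complete for every fixed $q\ge3$.

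\subsection{Literature Review}

The size of an electorate has mostly been studied when only the winner of each pairwise contest is prescribed. McGarvey~\cite{McG} proved that every outcome is possible. By the work of Stearns~\cite{Ste} and of Erd\H{o}s and Moser~\cite{EM}, the worst case needs $\Theta(n/\log n)$ voters. Bachmeier et al.~\cite{Bach} characterized the outcomes of two voters, which are the two-dimensional orders of Dushnik and Miller~\cite{DM}. Closer to our question, Chindelevitch and Harutyunyan~\cite{CH} found tournaments on ten candidates in which some electorate gives every arc a two-thirds majority, although no three voters do. We know of no earlier superpolynomial lower bound for preference matrices with bounded denominators, for any width.

Fractional colouring has an analogous problem. Chv\'atal, Garey and Johnson~\cite{CGJ} bounded the denominator of the fractional chromatic number by $n^{n/2}$, and we use their determinant argument for our upper bound. Fisher~\cite{Fis} gave exponential examples; see Xu and Zhu~\cite{XZ} for recent bounds. The fact that $t$ equations with coefficients $0,\pm1$ can force numbers of size $t^{\Omega(t)}$ appears in the work of H\aa stad~\cite{Has} on threshold gates and of Alon and V\~u~\cite{AV} on ill-conditioned matrices. Lemma~\ref{lem:system} is a version of this fact. Like theirs it uses the characters of the Boolean cube, and it is arranged so that $\Theta(m^2)$ equations can be handled by a circuit of size $O(m)$.

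The convex hull of the rationalizable matrices is the linear ordering polytope. Maksimenko~\cite{Mak} showed that the correlation polytope on $n$ variables is a face of this polytope on $2n$ candidates. Membership in the correlation polytope is NP-complete by a theorem of Pitowsky~\cite{Pit}, so rationalizability is known to be hard for unrestricted entries; see also Chang, Saito and Zhu~\cite{CSZ}. In Maksimenko's embedding, the joint probability of two events is a difference of two matrix entries, and so its denominator is visible in the data. To conceal such probabilities we use additive secret sharing, a standard tool of cryptography, together with the representation of candidates by dice~\cite{MM}. The use of directed triangles as not-all-equal clauses is familiar from hardness proofs for the dichromatic number, such as~\cite{CHZ}.

\section{Preliminaries}\label{sec:prelim}

We often describe an electorate by a random voter. Any distribution with rational probabilities can be turned into an electorate by clearing denominators.

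\subsection{Chains}

By Dilworth's theorem~\cite{Dil}, an order of width at most $k$ can be partitioned into $k$ chains, some possibly empty. Deleting the comparisons between different chains preserves (\ref{eq:consistent}). Also, no consistent voter has $j\succ i$ when $i\to j$. This gives the following observation from~\cite{TVV}.

\begin{observation}\label{obs:chains}
Without changing the number of voters, we may assume that the order of each $k$-rational voter consists of $k$ disjoint chains. If $i\to j$ and the two candidates share a chain, then $i\succ j$. In particular, no chain contains a directed cycle of $D_M$.
\end{observation}

The next lemma reduces our lower bounds to the smallest value of $k$. It adapts a construction of Fox et al.~\cite{Fox} that is also used in~\cite{TVV}. Recall that the {\em dichromatic number} of a digraph is the least number of acyclic sets that partition its vertices.

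\begin{lemma}\label{lem:lift}
Let $M\in\M^{1/q}$ have $n_0$ candidates and let $k\ge\alpha(M)$. For every $n\ge n_0+C_k$, where $C_k$ depends only on $k$, there is $M'\in\M^{1/q}$ with $n$ candidates, $\alpha(M')=k$ and $\nu(M')=\nu(M)$.
\end{lemma}
\begin{proof}
Adding a candidate who loses unanimously to all others changes neither $\alpha$ nor $\nu$. So it suffices to raise the rationality number from $\ell=\alpha(M)$ to $\ell+1$, with a number of new candidates that depends only on $\ell$.

Tournaments have unbounded dichromatic number (see~\cite{TVV}), and deleting a vertex lowers it by at most one. So there is a tournament $T$ with dichromatic number $\ell+1$. Let $T_1,\dots,T_{\ell+1}$ partition it into acyclic sets. To the candidate set $V$ of $M$ add $T$ and one more candidate $z$, with all arcs $V\to T\to z\to V$.

The tournament forces $\alpha(M')\ge\ell+1$. If a voter consistent with $M'$ has $\ell+1$ chains, they all meet $T$. The chain containing $z$ therefore avoids $V$, and the restriction of the voter to $V$ is $\ell$-rational. Conversely, given a voter with $\ell$ chains on $V$, put $T_i$ below the $i$th chain, and form one more chain with $T_{\ell+1}$ above $z$. Order each $T_i$ by its arcs. All new comparisons follow arcs, so $\nu_{\ell+1}(M')=\nu_\ell(M)$.
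\end{proof}

\subsection{Upper Bounds on the Number of Voters}

\begin{lemma}\label{lem:upper}
Let $M\in\M^{1/q}$. Suppose that some probability distribution on $s$ orders of width at most $k$ satisfies $\Pr(i\succ j)\le p_{ij}$ for all $i\ne j$. Then, for some $t\le\min(s,n^2)$, there is a consistent electorate of at most $qn^t$ voters that uses only $t$ of these orders.
\end{lemma}
\begin{proof}
The feasible distributions form a polytope. Apart from non-negativity, it is defined by $n(n-1)+1\le n^2$ constraints. Take a vertex, and let $\lambda$ be the vector of its $t$ positive entries. Then $B\lambda=b$ for a non-singular $t\times t$ matrix $B$ with entries $0,1$, whose rows come from tight constraints. Hence $t\le n^2$, and $qb$ is integral. By Cramer's rule $q|\det B|\,\lambda$ is integral, and by Hadamard's inequality $|\det B|\le t^{t/2}\le n^t$.
\end{proof}

This proves the inequalities $\le_\forall$ in Theorems~\ref{thm:half} and~\ref{thm:third}. With one more chain there is room to sample.

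\begin{proof}[Proof of Theorem~\ref{thm:slack}]
Draw a voter from a consistent electorate in which every voter has $k$ chains. Choose one of the $k$ chains uniformly, and split it in two by tossing a fair coin for each of its candidates. The resulting voter is $(k+1)$-rational, and $\Pr(i\succ j)\le(1-\frac1{2k})p_{ij}$. This probability is zero if $p_{ij}=0$, and is at most $p_{ij}-\frac1{2kq}$ otherwise. Take $N=\lceil4q^2k^2\ln n\rceil$ independent samples. By Hoeffding's inequality, each constraint (\ref{eq:consistent}) fails with probability at most $\exp(-N/(2k^2q^2))\le n^{-2}$. There are fewer than $n^2$ constraints.
\end{proof}

\section{Orthogonal Arrays}\label{sec:arrays}

Let $r\in\{2,3\}$, and let $\W\subseteq\F_r^I$ be a set of words, where $|I|\ge2$. An {\em array in $\W$} is a finite non-empty list of words of $\W$, called {\em rows}, such that any two coordinates of a uniformly random row are independent and uniform. Rows may be repeated. This is an orthogonal array of strength two. We use the following standard consequence of Fourier inversion.

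\begin{observation}\label{obs:fourier}
A random vector over $\F_r$ is uniform if and only if every non-trivial linear combination of its entries is uniform.
\end{observation}

A {\em description of size $s$} of $\W$ is a Boolean circuit of fan-in two with at most $s$ inputs and gates, in which $r-1$ input bits are set aside for each coordinate. There may be further inputs. We require that $\W$ is the set of words obtained from accepted inputs by adding up the bits of each coordinate. The goal of this section is the following theorem.

\begin{theorem}\label{thm:array}
Let $r\in\{2,3\}$ and $m=2^d\ge2$. There is a set $\W$ of words over $\F_r$, with a description of size $O(m)$, such that $\W$ contains an array and every array in $\W$ has at least $m^{m^2/2}$ rows.
\end{theorem}

\subsection{A Linear System with a Large Denominator}

Identify each integer in $\{0,\dots,m-1\}$ with the set of positions of the ones in its binary expansion. This defines $S\subseteq T$, $S\cap T$ and $|S|$ for such integers, while $S+1$ is the next integer.

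The system has $m$ {\em blocks} of real unknowns. Block $a\in[m]=\{1,\dots,m\}$ consists of $u_{a,0},\dots,u_{a,m}$ and $w_{a,0},\dots,w_{a,m-1}$. Each block has the same $2m$ {\em local equations}, two for each $X\in\{0,\dots,m-1\}$:
\begin{align}
u_{a,X}-\sum_{T\supseteq X}w_{a,T}&=0,\label{eq:zeta}\\
\sum_{S\subseteq X}u_{a,S+1}-\sum_T(-1)^{|X\cap T|}w_{a,T}&=0.\label{eq:had}
\end{align}
Given a rational $\eps>0$, there are also $m$ {\em linking equations}:
\begin{equation}\label{eq:link}
u_{g,m}-u_{g+1,0}=0\quad(1\le g<m),\qquad u_{m,m}=\eps.
\end{equation}
All coefficients are $0$ or $\pm1$.

\begin{lemma}\label{lem:system}
The system has a unique solution. This solution is rational, the absolute values of its entries sum to at most $8\eps$, and $|u_{1,0}|=\eps\,m^{-m^2/2}$.
\end{lemma}
\begin{proof}
By M\"obius inversion, the equations (\ref{eq:zeta}) are equivalent to
\begin{equation}\label{eq:w}
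w_{a,T}=\sum_{S\supseteq T}(-1)^{|S|-|T|}u_{a,S}\qquad\text{for all }T.
\end{equation}
Since $(-1)^{|X\cap T|}=\sum_{S\subseteq X\cap T}(-2)^{|S|}$, they turn the second sum in (\ref{eq:had}) into $\sum_{S\subseteq X}(-2)^{|S|}u_{a,S}$. By a second inversion, the equations (\ref{eq:had}) are then equivalent to
\begin{equation}\label{eq:rec}
u_{a,S+1}=(-2)^{|S|}u_{a,S}\qquad\text{for all }S.
\end{equation}
Equations (\ref{eq:link})--(\ref{eq:rec}) have a unique solution, which is rational. As $\sum_S|S|=dm/2$, we get $|u_{a,m}|=m^{m/2}|u_{a,0}|$, and the value of $|u_{1,0}|$ follows.

By (\ref{eq:rec}) we have $u_{a,1}=u_{a,0}$, and each later step at least doubles the absolute value. Hence $\sum_{i=0}^m|u_{a,i}|\le2|u_{a,m}|$. By (\ref{eq:w}) and (\ref{eq:rec}),
$$\sum_T|w_{a,T}|\ \le\ \sum_S2^{|S|}|u_{a,S}|\ =\ \sum_{i=1}^m|u_{a,i}|\ \le\ 2|u_{a,m}|.$$
Finally $\sum_a|u_{a,m}|\le2\eps$, because $m^{m/2}\ge2$.
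\end{proof}

\subsection{A Lower Bound on the Number of Rows}

We must impose $\Theta(m^2)$ equations with $O(m)$ coordinates. Some coordinates will select a block, and others will test the local equations. Independence between these two groups makes every test apply to every block separately.

Let $Q=r^e$ be the least power of $r$ with $Q\ge60m$, and put $\eps=Q^{-2}$. Identify $\F_r^e$ with $\{0,\dots,Q-1\}$ through digits in base $r$. A word has three groups of coordinates.
\begin{itemize}
\item Two {\em selector coordinates} for each $\xi\in\F_r^e$ whose first non-zero entry is $1$.
\item A tuple $h_j\in\F_r^r$ of {\em local coordinates} for each of the $2m$ local equations $j$.
\item Two tuples $f_g,f'_g\in\F_r^r$ of {\em linking coordinates} for each of the $m$ linking equations $g$.
\end{itemize}
A {\em token} for $a\in\F_r^e$ is either blank or, when $a\in[m]$, an unknown of block $a$ together with a sign. For a token $\tau$ and a local or linking equation $j$, let $c_j(\tau)\in\{0,\pm1\}$ be the sign times the coefficient of the unknown in that equation. For the blank token, $c_j(\tau)=0$.

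A word belongs to $\W$ if there are $a,b\in\F_r^e$ and a token $\tau$ for $a$ such that:
\begin{itemize}
\item[(A)] The selector coordinates of each $\xi$ are $\langle\xi,a\rangle$ and $\langle\xi,b\rangle$.
\item[(B)] If $a\in[m]$, then each tuple $h_j$ has exactly $1+c_j(\tau)$ zeros.
\item[(C)] Each tuple $f_g+f'_g$ has exactly $1+c_g(\tau)-\theta_g$ zeros. Here $\theta_g=1$ if $g$ is the last linking equation and $a=b=0$, and otherwise $\theta_g=0$.
\end{itemize}
The token is blank when $a=0$, so $c_g(\tau)-\theta_g\in\{0,\pm1\}$. Theorem~\ref{thm:array} follows from the next three lemmas.

\begin{lemma}
The set $\W$ has a description of size $O(m)$.
\end{lemma}
\begin{proof}
There are $O(m)$ coordinates. The circuit receives $a$, $b$ and $\tau$ as $O(d)$ further bits. The token is given by its kind (blank, $u$ or $w$), its sign, and its second index $i$. Checking these data, converting $a$ to binary and computing $i-1$ take $d^{O(1)}=O(m)$ gates.

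Next compute the tables of $\langle\xi,a\rangle$ and $\langle\xi,b\rangle$ over all $\xi$, and the table of truth values of $a=g$ over all $g$. Also compute, over all $X$, the parity of $|X\cap i|$ and the truth values of $i=X$, $X\subseteq i$ and $i-1\subseteq X$; an index outside $\{0,\dots,m-1\}$ gives the value false. Each table is built one digit at a time, and an entry for $t+1$ digits is obtained from an entry for $t$ digits with $O(1)$ gates. The total cost is a geometric sum of order $m$. Given these tables, each of the $O(m)$ conditions in (A)--(C) takes $O(1)$ gates.
\end{proof}

\begin{lemma}
Every array in $\W$ has at least $m^{m^2/2}$ rows.
\end{lemma}
\begin{proof}
Let the array have $N$ rows. Fix suitable $a,b,\tau$ for each row, and choose a row at random. A non-trivial linear combination of the entries of $(a,b)$ is a non-trivial combination of at most two coordinates. So $(a,b)$ is uniform, by Observation~\ref{obs:fourier}. For the same reason, $(a,x)$ is uniform for every local coordinate $x$.

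A tuple of $r$ uniform entries has one zero on average. Hence (B) gives $\E[c_j(\tau)\mid a]=0$ for every local equation $j$ and every value of $a$ in $[m]$. The entries of $f_g+f'_g$ are also uniform, so (C) gives $\E[c_g(\tau)]=\E[\theta_g]$. This is $Q^{-2}=\eps$ for the last linking equation, and zero for the others.

Assign to each unknown $z$ the value $\Pr(\tau=+z)-\Pr(\tau=-z)$. We have just shown that these values solve (\ref{eq:zeta})--(\ref{eq:link}). They are multiples of $1/N$, so Lemma~\ref{lem:system} gives $1/N\le\eps\,m^{-m^2/2}$.
\end{proof}

\begin{lemma}
The set $\W$ contains an array.
\end{lemma}
\begin{proof}
We construct a random word of $\W$, with rational probabilities, in which every pair of coordinates is uniform on $\F_r^2$.

Let $P_0$ be the uniform distribution on the tuples in $\F_r^r$ with distinct entries. For $\kappa=\pm1$, let $P_\kappa$ be uniform on the tuples with exactly $1+\kappa$ zeros. In all three cases, a tuple drawn from $P_\kappa$ has $1+\kappa$ zeros. Each entry is zero with probability $(1+\kappa)/r$, and its non-zero values are equally likely. So each entry is uniform if $\kappa$ is itself random with mean zero.

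\smallskip
\noindent{\em The selector coordinates and the token.} Choose $a$ and $b$ uniformly and independently, and use (A). The selector coordinates are pairwise non-proportional linear forms in $(a,b)$, so every pair of them is uniform. Take the solution from Lemma~\ref{lem:system}. If $a\in[m]$, then independently of $b$ choose each unknown $z$ of block $a$, with the sign of its value, with probability $Q|z|$. These probabilities sum to at most $8/Q<1$. In all other cases the token is blank. By the equations of the system,
\begin{equation}\label{eq:means}
\E[c_j(\tau)\mid a,b]=0\qquad\text{and}\qquad\E[c_g(\tau)-\theta_g]=0
\end{equation}
for all local equations $j$ and linking equations $g$. The token is non-blank with probability at most $8\eps$.

\smallskip
\noindent{\em The local coordinates.} As a first attempt, choose the tuples $h_j$ independently, given $a,b,\tau$, as follows.
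\begin{itemize}
\item If $1\le a\le m$, draw $h_j$ from $P_{c_j(\tau)}$.
\item If $m<a\le m+\frac m{r-1}$, let $h_j$ be a uniformly random constant tuple.
\item Otherwise, call $a$ {\em spare} and let $h_j$ be uniform on $\F_r^r$.
\end{itemize}
Then (B) holds, and by (\ref{eq:means}) every local coordinate is uniform given $(a,b)$. For each pair of local coordinates $x,y$, taken in a fixed order, put
$$\delta_{xy}(s,t)=\Pr(x=s,\,y=t)-r^{-2}.$$
The rows and columns of $\delta_{xy}$ sum to zero.

We claim that $|\delta_{xy}(s,t)|\le8\eps$. Suppose that the first rule always used $P_0$. Coordinates from different tuples would then be independent and uniform given $a$. Two coordinates of one tuple would be uniform on the unequal pairs under the first rule, and uniform on the equal pairs under the second. These rules are used in the ratio $(r-1):1$, so this pair would be uniform too. The two experiments can be coupled to agree whenever the token is blank, which proves the claim.

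We remove these errors using the spare values of $a$, whose total probability is some $\gamma\ge\frac12$. When $a$ is spare, draw the local coordinates instead with density
$$1-\frac{r^2}{\gamma}\sum_{\{x,y\}}\delta_{xy}(x,y)$$
relative to the uniform distribution. There are at most $6m$ local coordinates, so the subtracted term has absolute value at most $18\cdot18m^2\cdot8\eps<1$. Each summand vanishes when averaged over either of its arguments. Thus we have a probability density, and every local coordinate is still uniform given $(a,b)$. For the same reason, $\Pr(x=s,\,y=t)$ changes by exactly $-\delta_{xy}(s,t)$. Now every pair among the local and selector coordinates is uniform. Condition (B) is unaffected.

\smallskip
\noindent{\em The linking coordinates.} Draw a tuple $k_g$ from $P_{c_g(\tau)-\theta_g}$. Choose $f_g$ uniformly and independently of all other choices, and set $f'_g=k_g-f_g$. Then (C) holds. The $\ell$th entry of $f_g$ and the $\ell$th entry of $f'_g$ are each uniform and independent of any third coordinate. They are also independent of each other, because the $\ell$th entry of $k_g$ is uniform by (\ref{eq:means}).
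\end{proof}

\subsection{From Circuits to Clauses}

Both encodings begin with a standard reduction. A {\em clause} consists of three literals, and is satisfied when their values are not all equal. Complementing all variables therefore preserves satisfaction.

\begin{lemma}\label{lem:nae}
From a circuit of size $s$ one can construct, in polynomial time, $O(s)$ clauses on $O(s)$ variables, which include the inputs and a further variable $x_0$, with the following properties. The accepted inputs are exactly the restrictions of the satisfying assignments with $x_0=0$. In each clause, some variable occurs exactly once.
\end{lemma}
\begin{proof}
With a variable for each gate, acceptance is expressed by $O(s)$ disjunctions of three literals, not necessarily distinct. Replace $\ell_1\vee\ell_2\vee\ell_3$ by the clauses $(\ell_1,\ell_2,z)$ and $(\bar z,\ell_3,x_0)$, where $z$ is new. Some value of $z$ satisfies both if and only if $\ell_1,\ell_2,\ell_3,x_0$ are not all equal.
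\end{proof}

\section{Half-Integral Preference Matrices}\label{sec:half}

\subsection{Two Voters Suffice for Total Orders}

We first deal with the exceptional case, which is elementary.

\begin{lemma}\label{lem:two}
A rationalizable half-integral matrix is consistent with two total orders.
\end{lemma}
\begin{proof}
Take a consistent electorate of total orders, and let $B$ be the $0/1$ preference matrix of one voter. It agrees with $M$ on the integral entries. So $B'=2M-B$ is also a $0/1$ preference matrix, and it suffices to show that $B'$ has no directed triangle.

Fix three candidates $i,j,\ell$, and consider the sum of the entries $ij$, $j\ell$ and $\ell i$. For every voter this sum is $1$ or $2$, so for $M$ it is $1$, $\frac32$ or $2$. If it is $\frac32$, the sums for $B$ and $B'$ are $1$ and $2$ in some order. Otherwise every voter has the same sum as $M$, and then so does $B'$. In no case is the sum for $B'$ equal to $0$ or $3$.
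\end{proof}

\subsection{A Lower Bound on the Electorate Number of Half-Integral Matrices}

\begin{lemma}\label{lem:halfcode}
Let $\W\subseteq\F_2^I$ have a description of size $s$ and contain an array. Then there is $M\in\M^{1/2}$ with $O(s)$ candidates such that $\alpha(M)=2$ and $\W$ contains an array with $\nu(M)$ rows.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:nae}, and write $x_i$ for the input bit of coordinate $i\in I$. We define $M$ through its voting graph. The {\em main candidates} are labelled by literals, and form the following disjoint {\em groups}.
\begin{itemize}
\item For each literal, a single {\em base candidate} with that label.
\item For each clause, a directed triangle labelled by its literals.
\item One group $A\cup Z\cup B$. For each $i\in I\cup\{0\}$, the set $A$ has two candidates labelled $x_i$ and $\bar x_i$, and $B$ has one labelled $x_i$. The set $Z$ has two candidates, labelled $x_0$ and $\bar x_0$. Add all arcs $A\to Z\to B$, and an arc from $A$ to $B$ whenever the two labels have the same variable.
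\end{itemize}
To {\em separate} $v$ from $v'$, add the arc $v\to v'$ and a new directed triangle, with arcs $v'\to t\to v$ for each of its three candidates $t$. We call these candidates {\em auxiliary}. For each variable $x$, separate the base candidate $x$ from the base candidate $\bar x$. Separate every other main candidate from the base candidate with the opposite label. There are $O(s)$ candidates. The voting graph has a directed triangle, so $\alpha(M)\ge2$.

\smallskip
\noindent{\em From an array to voters.} Choose a random row of an array in $\W$, and extend it in a fixed way to a satisfying assignment with $x_0=0$. Colour each main candidate by the value of its label. Independently give each auxiliary triangle a uniformly random non-constant colouring with $0$ and $1$. The colour classes will be the two chains of the voter.

Fix an order of the groups, an order of $A$ and an order of $B$. Toss one more fair coin, and reverse all three orders if it shows heads. In each chain, list the main candidates group by group. A clause triangle contributes at most two candidates, which we order by their arc. In the group $A\cup Z\cup B$, put $A$ above $Z$ above $B$, and use the chosen orders inside $A$ and $B$.

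Now consider the triangle that separates $v$ from $v'$. These two candidates have different colours. Put the auxiliary candidates with the colour of $v$ above all main candidates of their chain, and put the others below all main candidates of theirs. Order two candidates of the same triangle and colour by their arc.

Every arc inside a chain is respected, so (\ref{eq:consistent}) holds for adjacent pairs. For a non-adjacent pair, we need each of the two comparisons to have probability at most $\frac12$. If one candidate is auxiliary, the other lies outside its triangle, and they share a chain with probability $\frac12$. If one is in $A$ and the other in $B$, their labels have different variables. By the definition of an array, they again share a chain with probability $\frac12$. In every other case, the last coin reverses their order whenever they share a chain. Thus $\alpha(M)=2$.

\smallskip
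\noindent{\em From voters to an array.} Take $\nu(M)$ consistent voters with two chains each. By Observation~\ref{obs:chains}, every directed triangle meets both chains of every voter. Separated candidates $v,v'$ lie in different chains, since otherwise their chain would contain a cycle $v\to v'\to t\to v$. Number the chains $0$ and $1$ so that the base candidate $x_0$ is in chain $0$. The base candidates then define an assignment, and each main candidate lies in the chain given by the value of its label. The clause triangles show that the assignment is satisfying. So each voter yields a word $(x_i)_{i\in I}\in\W$.

Suppose that $v\in A$ and $v'\in B$ share a chain. This chain contains a member of $Z$, so $v\succ v'$. If their labels have different variables, this can happen for at most half of the voters. Apply this to the labels $x_i,\bar x_i$ in $A$ and $x_j$ in $B$. We find that $x_i=x_j$ for exactly half of the voters, for all distinct $i,j\in I\cup\{0\}$. As $x_0=0$, Observation~\ref{obs:fourier} shows that the words form an array.
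\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Lemmas~\ref{lem:upper} and~\ref{lem:two} give the upper bounds. By Theorem~\ref{thm:array} and Lemma~\ref{lem:halfcode}, there is an absolute constant $C$ such that, for each $m=2^d\ge2$, some half-integral matrix with at most $Cm$ candidates has $\alpha=2$ and $\nu\ge m^{m^2/2}$. For large $n$, choose the largest such $m$ with $Cm\le n/2$. Then $m>n/(4C)\ge\sqrt n$. Lemma~\ref{lem:lift} gives a matrix with $n$ candidates, rationality number $k$, and electorate number at least $n^{n^2/(64C^2)}$.
\end{proof}

\section{Third-Integral Preference Matrices}\label{sec:third}

For total orders all the constraints (\ref{eq:consistent}) are equalities. So we must prescribe the exact result of every pairwise contest, including those between candidates that represent unrelated parts of the circuit. We first make the entire computation pairwise independent, and then proceed as in {\tt Example II}.

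\subsection{Forbidden Patterns}

A {\em pattern} specifies values in $\F_3$ for three distinct coordinates. A word {\em avoids} the pattern if it does not have all three of these values.

\begin{lemma}\label{lem:share}
From a description of size $s$ of $\W\subseteq\F_3^I$ one can construct, in polynomial time, $O(s)$ patterns on a set $J$ of $O(s)$ coordinates, such that the set $\W'$ of words avoiding them has the following properties. If $\W$ contains an array, then so does $\W'$. If $\W'$ contains an array with $N$ rows, then so does $\W$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:nae}, and regard its variables as elements of $\F_3$ constrained to lie in $\{0,1\}$, with $x_0=0$ and $\bar x=1-x$. A clause is satisfied exactly when the sum of its literals is non-zero. For each $i\in I$, add a variable $\sigma_i$ constrained to equal the sum of the two input bits of coordinate $i$. Let $\sigma$ be the vector of all the variables. Then $\W$ is the projection to $I$ of the solution set of $O(s)$ constraints $L(\sigma)\in B$. Here $B\subseteq\F_3$, and $L$ is a non-zero linear form with at most three terms.

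Let $\mathcal L$ consist of the coordinate forms $e_v(\sigma)=\sigma_v$, the forms of the constraints, and the sum of the first two terms of each constraint form with three terms. Keep only one of $L$ and $-L$, retaining the $e_v$ and changing the signs of constraints as needed. No two members of $\mathcal L$ are proportional. For each $L\in\mathcal L$ with more than one term, fix an expression $L=\pm L'\pm L''$, where $L',L''\in\mathcal L$ are distinct and have fewer terms.

The new coordinates are $[L,\ell]$ for $L\in\mathcal L$ and $\ell\in\{1,2,3\}$, together with $y_i$ and $t_i$ for $i\in I$. Define $\W'$ by the conditions
\begin{align*}
&[L,\ell]=\pm[L',\ell]\pm[L'',\ell] &&\text{for each fixed expression and each }\ell,\\
&[L,1]+[L,2]+[L,3]\in B &&\text{for each constraint }L(\sigma)\in B,\\
&t_i=[e_i,1]+[e_i,2],\quad y_i=t_i+[e_i,3] &&\text{for each }i\in I.
\end{align*}
Each condition involves three distinct coordinates, and so amounts to avoiding at most $27$ patterns.

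Given a word of $\W'$, let $\rho_\ell$ be the vector with entries $[e_v,\ell]$. By induction on the number of terms, $[L,\ell]=L(\rho_\ell)$. So $\sigma=\rho_1+\rho_2+\rho_3$ satisfies all constraints, and $y_i=\sigma_i$. Thus the coordinates $y_i$ of an array in $\W'$ form an array in $\W$.

Conversely, choose a random row of an array in $\W$, and extend it in a fixed way to a solution $\sigma$. Choose vectors $\rho_1,\rho_2$ uniformly and independently, and put $\rho_3=\sigma-\rho_1-\rho_2$. Setting $[L,\ell]=L(\rho_\ell)$, $y_i=\sigma_i$ and $t_i=\sigma_i-[e_i,3]$ gives a word of $\W'$. We check that every pair of its coordinates is uniform.

Given $\sigma$, any two of $\rho_1,\rho_2,\rho_3$ are independent and uniform. As the forms are non-proportional, every pair of coordinates of type $[L,\ell]$ is uniform given $\sigma$. For fixed $\sigma$, the coordinate $t_i$ is a relabelling of $[e_i,3]$. This covers all pairs that involve no $y_j$, except $(t_i,[e_i,3])$. Every coordinate other than the $y_j$ is uniform given $\sigma$, so it forms a uniform pair with each $y_j$. The pair $(t_i,[e_i,3])$ is an invertible linear image of $(y_i,[e_i,3])$, and hence is uniform too. Finally, the pairs $(y_i,y_j)$ are uniform by assumption.
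\end{proof}

\subsection{Dice}

A {\em dice system} is a finite collection of dice. Each die has finitely many real numbers as faces, and all faces in the system are distinct. The system prescribes a frequency for each face, with sum one on each die. For distinct dice $x,x'$ it also prescribes the frequency $p_{xx'}=1-p_{x'x}$ with which $x$ {\em beats} $x'$, that is, shows the larger face. A {\em roll} chooses one face of each die. A {\em realization} is a finite non-empty list of rolls with all the prescribed frequencies.

\begin{lemma}\label{lem:markers}
From a dice system with $F$ faces, whose frequencies are multiples of $1/q$, one can construct $M\in\M^{1/q}$ with at most $2F+1$ candidates such that $M$ is consistent with $N$ total orders if and only if the system has a realization with $N$ rolls.
\end{lemma}
\begin{proof}
Let $f_1,\dots,f_F$ be the faces in increasing order, and choose {\em markers} $z_0<f_1<z_1<\dots<f_F<z_F$. The candidates are the dice and the markers. Larger markers beat smaller ones unanimously. The entry $p_{xz}$ for a die and a marker is the total frequency of the faces of $x$ above $z$. The entries for two dice are the prescribed ones. Ranking the candidates by value turns a realization into a consistent electorate.

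Conversely, take a consistent electorate of total orders. Every voter ranks the markers by value, and puts all dice between $z_0$ and $z_F$. The fraction of voters who put $x$ between $z_{i-1}$ and $z_i$ is $p_{xz_{i-1}}-p_{xz_i}$. This is the frequency of $f_i$ if $f_i$ is a face of $x$, and is zero otherwise. So each voter's order comes from a roll, and these rolls form a realization.
\end{proof}

\begin{lemma}\label{lem:dice}
Let $\W'\subseteq\F_3^J$ be the set of words that avoid $s$ given patterns. One can construct a dice system with $O(|J|+s)$ faces, whose frequencies are multiples of $\frac13$, that has a realization with $N$ rolls if and only if $\W'$ contains an array with $N$ rows.
\end{lemma}
\begin{proof}
Write $y=(y_i)_{i\in J}$ for a word. We form a sequence of {\em clusters} of three-faced dice, and label each die by a function of $y$ with values in $\F_3=\{0,1,2\}$. For each $i\in J$ in turn, list six {\em copy clusters}, for $\kappa=0,1,2,0,1,2$. Each has two dice, labelled $y_i-\kappa$ and $\kappa-y_i$. After all of these, list a {\em test cluster} for each pattern $(y_{i_1},y_{i_2},y_{i_3})=(\kappa_1,\kappa_2,\kappa_3)$. It has three dice, labelled $y_{i_\ell}-\kappa_\ell$ for $\ell=1,2,3$. Every cluster also has a two-faced die, its {\em coin}. In the rest of this proof, ``die'' means a three-faced die.

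Number the clusters $1,\dots,K$. The coin of cluster $t$ has a {\em low} face $5t$ and a {\em high} face $5t+4$. The $\ell$th die of the cluster has the faces $5t+\ell+5(K+1)\lambda$, where $\lambda\in\{0,1,2\}$ is called the {\em level}. Thus a die beats a later die exactly when its level is larger. A coin beats a die of its own cluster exactly when the coin is high and the die has level $0$. We prescribe the following frequencies.
\begin{itemize}
\item[(i)] Each level of each die, and the high face of each coin, has frequency $\frac13$.
\item[(ii)] Two dice are compared as in the {\em ideal experiment}, in which $y$ is uniform on $\F_3^J$ and every level equals the value of its label.
\item[(iii)] A coin beats each die of its own cluster with frequency $\frac13$ in a copy cluster, and with frequency $0$ in a test cluster.
\item[(iv)] A coin beats the dice of earlier clusters with frequency $\frac13$, the dice of later clusters with frequency $0$, and earlier coins with frequency $1$.
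\end{itemize}
The frequencies in (ii) are multiples of $\frac13$. Indeed, if the labels involve the same coordinate, then that coordinate decides the winner. Otherwise the levels are independent, and the earlier die wins with probability $\frac13$.

\smallskip
\noindent{\em From an array to a realization.} For each row, set the levels equal to the values of the labels. Make the coin of a copy cluster high when $y_i=\kappa$. Make the coin of a test cluster high when none of its dice has level $0$. For any three pairwise independent events of probability $\frac13$, inclusion--exclusion gives
\begin{equation}\label{eq:ie}
\Pr(\text{none occurs})=\tfrac13-\Pr(\text{all three occur}).
\end{equation}
The rows avoid the patterns, so each test coin is high with frequency $\frac13$, and (i) holds. Condition (ii) depends only on pairs of coordinates, and (iii) and (iv) are immediate.

\smallskip
\noindent{\em From a realization to an array.} Let $\lambda$ and $\lambda'$ be the levels of a die $x$ and a later die $x'$. As integers,
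$$(\lambda'-\lambda)\bmod3\ =\ \lambda'-\lambda+3\cdot\mathbf 1[x\text{ beats }x'].$$
By (i) and (ii), the left side has the same mean over the realization as in the ideal experiment. It takes values in $\{0,1,2\}$. So if the label of $x'$ minus the label of $x$ is the constant $0$ or the constant $2$, then the levels have this same difference in $\F_3$ in every roll.

Consider the six copy clusters of coordinate $i$. Among the dice labelled $y_i-\kappa$, each label is the previous one plus $2$. So in each roll their levels are $Y_i-\kappa$ for a single $Y_i\in\F_3$. Among the dice labelled $\kappa-y_i$, moving forward two clusters adds $2$, and moving forward three adds $0$. These moves connect all six, so their levels are $\kappa-Y'_i$ for a single $Y'_i$. By (i) and (iii), each die of a copy cluster has level $0$ exactly when the coin is high. Hence $Y_i=\kappa$ if and only if $Y'_i=\kappa$, and so $Y'_i=Y_i$. Each die of a test cluster has the same label as an earlier die in a copy cluster. Therefore, in every roll, all levels are the values of the labels at the word $Y$.

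Each $Y_i$ is uniform by (i). Let $i$ be listed before $j$, and let $\Delta$ be $Y_j-Y_i$ or $-Y_j-Y_i$. Compare a die labelled $y_i$ in a copy cluster with the dice in the copy clusters of $j$. We find that $(\Delta+\kappa)\bmod3$ has mean $1$ for every $\kappa$. This says that $\Delta+\kappa$ takes the values $0$ and $2$ equally often. So $\Delta$ is uniform, and by Observation~\ref{obs:fourier} the words $Y$ form an array.

Finally, the coin of a test cluster is high in a third of the rolls, and by (iii) none of its dice has level $0$ in these rolls. By (\ref{eq:ie}), its three dice never all have level $0$. Hence every word $Y$ belongs to $\W'$.
\end{proof}

\subsection{A Lower Bound on the Electorate Number for Total Orders}

\begin{lemma}\label{lem:thirdcode}
Fix $q\ge3$. From a description of size $s$ of $\W\subseteq\F_3^I$ one can construct, in polynomial time, $M\in\M^{1/q}$ with $O(s)$ candidates, where the implied constant is absolute, such that $M$ is rationalizable if and only if $\W$ contains an array. In that case, $\W$ contains an array with at most $\nu(M)$ rows.
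\end{lemma}
\begin{proof}
For $q=3$, combine Lemmas~\ref{lem:share}, \ref{lem:dice} and~\ref{lem:markers}. Each construction takes polynomial time.

For $q>3$, we modify the dice system before applying Lemma~\ref{lem:markers}. Let its dice, coins included, be $x_1,\dots,x_L$. Their faces are positive. Multiply all face frequencies by $3/q$, and give $x_\ell$ a new face $-\ell$ of frequency $1-3/q$. Replace the frequency $p$ with which $x_\ell$ beats $x_{\ell'}$ by
$$\tfrac3q\,p+\big(1-\tfrac3q\big)\mathbf 1[\ell<\ell'].$$
Add a die, the {\em flag}, with a face $0$ of frequency $3/q$ and a face $-L-1$ of frequency $1-3/q$. Prescribe that it never beats another die. All frequencies are multiples of $1/q$.

Given an old realization with $N$ rolls, take three copies of each roll with the flag at $0$, and add $(q-3)N$ rolls in which all faces are negative. This realizes the new system. Conversely, take a new realization. Whenever the flag shows $0$, every other die shows a positive face. This uses up the frequency of the positive faces, so all faces are negative in the remaining rolls. Hence the rolls with the flag at $0$ realize the old system.
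\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
Lemma~\ref{lem:upper} gives the upper bound. For each $m=2^d\ge2$, Theorem~\ref{thm:array} and Lemma~\ref{lem:thirdcode} give a matrix in $\M^{1/q}$ with $O(m)$ candidates, $\alpha=1$ and $\nu\ge m^{m^2/2}$. Choose $m$ and apply Lemma~\ref{lem:lift} as in the proof of Theorem~\ref{thm:half}.
\end{proof}

The electorate number counts voters with multiplicity. Our bounds also determine, up to a constant factor, how many different orders may be needed.

\begin{corollary}\label{cor:support}
Fix $q\ge2$ and $k\ge1$ with $(q,k)\ne(2,1)$. For every sufficiently large $n$ there is $M\in\M^{1/q}$, with $n$ candidates and $\alpha(M)=k$, such that every distribution on orders of width at most $k$ with $\Pr(i\succ j)\le p_{ij}$ for all $i\ne j$ uses at least $cn^2-1$ orders. For every such matrix, $n^2$ orders suffice.
\end{corollary}
\begin{proof}
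Take $M$ from Theorem~\ref{thm:half} or~\ref{thm:third}, with $n\ge q$. If a distribution uses $s$ orders, Lemma~\ref{lem:upper} gives $n^{cn^2}\le qn^s\le n^{s+1}$. The same lemma gives the last statement.
\end{proof}

We have not tried to optimize $c$. Finding the right constant in the exponent of the electorate number remains open.

\section{Computational Complexity}\label{sec:complexity}

The complexity of rationalization by total orders changes at the same denominator as the electorate number.

\begin{theorem}
Deciding whether $M\in\M^{1/q}$ is rationalizable takes polynomial time if $q\le2$, and is NP-complete for every fixed $q\ge3$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:two}, a half-integral matrix is rationalizable if and only if $D_M$ is the intersection of two total orders. By the theorem of Dushnik and Miller~\cite{DM}, this holds exactly when $D_M$ is a partial order whose incomparability graph has a transitive orientation. This can be tested in polynomial time~\cite{PLE}.

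Let $q\ge3$. By Lemma~\ref{lem:upper}, a rationalizable matrix has a certificate consisting of at most $n^2$ total orders, with multiplicities of $O(n^2\log n)$ bits. So the problem is in NP. For hardness, take a Boolean circuit and add four inputs that it ignores, two for each of two coordinates. The result describes $\W=\F_3^2$ if the circuit is satisfiable, and $\W=\emptyset$ otherwise. Hence the matrix of Lemma~\ref{lem:thirdcode} is rationalizable exactly when the circuit is satisfiable.
\end{proof}

\end{document}
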